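# THE RANK COST OF EXACT FORGETTING: WHEN A LITTLE NOISE MAKES A LOW-RANK UPDATE ENOUGH

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In bilinear ridge regression, deleting one observation changes the fitted matrix by a correction that has no accurate approximation of sublinear rank. Exact unlearning, however, asks only that the updated model have the distribution of a retrained one. If training adds a little noise to the weights, what rank does this require? For Gaussian noise, we determine the minimum rank up to universal constants for every correction in every dimension. It is governed by a truncated weak Schatten-2 norm, and it can equal one even when the two model distributions are almost mutually singular. The update is explicit, its rank bound holds with probability one, and the resulting distribution is exact. In the bilinear model with Gaussian feature pairs, noise that raises the prediction risk by $\eta^2$ allows exact deletion at a rank of order $1/\eta$, independently of the dimension. No other additive noise improves this order, and for Gaussian noise we locate the leading constant within 12%. Any diverging rank therefore suffices for exact forgetting at a vanishing cost in accuracy.

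## 1 INTRODUCTION

When a record is withdrawn, a model trained on it must be corrected. For a matrix parameter $W\in\mathbb R^{d\times d}$, a low-rank correction is attractive because it is cheap to store and to distribute (Hu et al., 2022). Anonymous (2026) identified an obstruction in ridge regression with predictor $x^\top Wz$ and sample size proportional to $d^2$. The correction $\Delta$ caused by one deletion spreads a fixed fraction of its squared norm over order $d$ singular directions. Every update of rank $o(d)$ misses this fraction, even if an oracle supplies $\Delta$.

That result compares two fixed matrices. The usual definition of exact unlearning compares two distributions: the updated model should have the law of a model trained afresh (Ginart et al., 2019). The two requirements differ once training is randomized. Suppose that the learner releases its fit plus a matrix of independent $\mathcal N(0,\eta^2/d^2)$ entries, which raises the prediction risk by $\eta^2$. We ask: *what rank must an update have to give the released model exactly the law of retraining?*

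One might expect the obstruction to survive when $\eta$ is small. The noise is then too weak to hide the part of $\Delta$ lost in a truncated singular value decomposition (SVD). An update that is independent of the noise does no better, since it must equal $\Delta$.

We show that an update which depends on the noise removes the obstruction. Let $e$ be the residual of the deleted observation, and let $\theta$ be $|e|/\eta$ times an explicit constant of the model. For $1\ll\theta\ll d$, the minimum rank of an exact update satisfies

$$0.419\,\theta\;\le\; r_{\rm ex}\;\le\;0.467\,\theta \tag{1}$$

with probability tending to one. The dimension does not appear. Below the lower threshold, every update is asymptotically at total variation distance one from retraining. At the upper threshold, the distance can be made zero.

Formula (1) comes from a statement about Gaussian matrices that does not involve the learner. Let $G$ have independent standard Gaussian entries, and let $A$ be fixed, with singular values $s_1\ge\dots\ge s_d$. The smallest rank of a random $B$ for which $G+B$ has the law of $G+A$ is, up to universal constants and rounding,

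$$\max_{k}\ \min\{k,\sqrt k\,s_k\}.$$

Section 4 states this characterization, and Section 5 applies it to deletion. The appendices contain the proofs.

## 2 RELATED WORK

The closest work is Anonymous (2026), whose model we use. It determines the best rank-$r$ approximation error of $\Delta$ and leaves distributional guarantees outside its scope. Its description of the singular values of $\Delta$ is an input to Theorem 6. Our other results do not depend on it.

Noise is commonly used to conceal the error of an approximate deletion (Guo et al., 2020; Sekhari et al., 2021; Kuang and Xia, 2026). This gives approximate indistinguishability when the error is small compared with the noise in one coordinate. In the regime of (1), truncation at any positive sublinear rank leaves an error about $\theta$ times larger than that noise. Ullah et al. (2021) and Ullah and Arora (2023) treat exact unlearning as a transport problem, and we adopt this viewpoint. Their couplings make recomputation unlikely, which requires the two laws to be close in total variation. Our cost is rank, and the two laws may be almost singular. To our knowledge, this transport cost has not been determined before.

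The construction borrows from online discrepancy theory. Liu et al. (2022) built walks on the line with steps in $\{0,\pm1\}$ or $\{\pm1,2\}$ that preserve a Gaussian law, and observed that parity forbids steps in $\{\pm1\}$ alone. Chewi et al. (2022) obtained steps of constant length in dimension at least two. Aden-Ali (2026) develops the method further. Lemma A.2 is the walk of Chewi et al., and Lemma A.3 starts from that of Liu et al. The new step is to use such walks to complete a prescribed diagonal to a low-rank matrix while preserving the law of all off-diagonal entries.

Our lower bounds use the classical rank inequality for eigenvalue counts and an inequality for concentration functions (see Bobkov and Chistyakov, 2015). Our upper bound implies that $|\mathbb E\Psi(G+A)-\mathbb E\Psi(G)|\le\|A\|_F+2$ for every statistic $\Psi$ that changes by at most one under rank-one perturbations. For scalar shifts and eigenvalue counts, the density-of-states estimate of Aizenman et al. (2017) gives a bound of this order without the additive term.

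## 3 DELETION FROM A NOISY MODEL

Given observations $(x_i,z_i,y_i)\in\mathbb R^d\times\mathbb R^d\times\mathbb R$ for $1\le i\le n$, put $X_i:=x_iz_i^\top$. For an index set $T$, let $W_T$ minimize

$$L_T(W):=\frac1{2n}\sum_{i\in T}(\langle W,X_i\rangle-y_i)^2+\frac\lambda2\|W\|_F^2,\qquad\lambda>0 .$$

Write $D$ for the full index set, $R$ for the retained set, and $\Delta:=W_R-W_D$.

The learner releases $W_T+Z$, where the law of the noise $Z$ is the same for every $T$. If $Z$ is centered and the test features are independent and isotropic, the expected squared prediction error increases by $\mathbb E\|Z\|_F^2$. With the sample held fixed, an update $B$ forgets exactly when $W_D+Z+B$ has the law of $W_R+Z$.

**Definition.** An *exact update* for a shift $A$ and noise $Z$ is a random matrix $B$, jointly distributed with $Z$, such that
$$Z+B\overset{\mathcal L}{=}Z+A .$$
Let $r_*(A)$ be the least $r$ for which an exact update for $A$ and the standard Gaussian matrix $G$ satisfies $\operatorname{rg}(B)\le r$ almost surely.

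The noise $Z=(\eta/d)G$ has $\mathbb E\|Z\|_F^2=\eta^2$, and its rank cost is
$$r_{\rm ex}:=r_*(d\Delta/\eta).$$

**Proposition 1** (Elementary properties). *The function $r_*$ depends only on the singular values, vanishes only at zero, and satisfies*
$$r_*(A)\le\operatorname{rg}(A),\qquad r_*(A+A')\le r_*(A)+r_*(A').$$
*An exact update that is independent of $G$ equals $A$ almost surely.*

*Proof.* The law of $G$ is invariant under left and right orthogonal transformations, and is not invariant under any nonzero translation. The choice $B=A$ is always exact. If $B$ is exact for $A$, then $G+B-A$ is standard Gaussian. Applying an exact update $B'$ for $A'$ to this matrix makes $B+B'$ exact for $A+A'$. The last claim follows by dividing characteristic functions. □

## 4 THE RANK COST OF AN ARBITRARY CORRECTION

Define
$$h(A):=\max_{1\le k\le d}\min\{k,\sqrt k\,s_k(A)\}.$$
Without the truncation at $k$, this is the weak Schatten-2 quasinorm.

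**Theorem 2** (Rank cost of a Gaussian shift). *For every $d$ and every $A\in\mathbb R^{d\times d}$,*
$$\tfrac14\,h(A)\;\le\; r_*(A)\;\le\;\tfrac52\,h(A)+2. \tag{2}$$
*The lower bound also holds for the expected rank of every exact update. Moreover, $r_*(A)\le\|A\|_F+2$, and $r_*(A)=1$ whenever $0<h(A)\le1/4$.*

For example, take $s_k(A)=1/(4\sqrt k)$. Then $\|A\|_F^2\sim(\log d)/16$, so the total variation distance between $G$ and $G+A$ tends to one. A rank-one update nevertheless turns the first law into the second.

The upper bounds follow from a construction controlled by
$$\beta(A)^2:=\max_j\ s_j(A)\sum_{i<j}s_i(A)\;\le\;\|A\|_F^2 .$$

**Proposition 3** (Explicit updates). *For every integer $b\ge2$,*
$$r_*(A)\le b-1+\left\lceil\frac{\beta(A)}{\sqrt{2(1-1/b)}}\right\rceil. \tag{3}$$
*In particular, $r_*(A)\le\beta(A)+2$. If $\beta(A)^2\le1/7$, then $r_*(A)\le1$.*

The lower bound needs only a second moment of the noise.

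**Proposition 4** (Arbitrary noise). *Let $Z_{[k]}$ be the $k\times k$ compression of $Z$ to the leading $k$ left and right singular vectors of $A$. If $\mathbb E\|Z_{[k]}\|_F^2\le kv$ with $v>0$, then every exact update for $A$ and $Z$ satisfies*
$$\mathbb E\operatorname{rg}(B)\ge\frac{k}{\sqrt{13}}\min\Big\{1,\frac{s_k(A)}{\sqrt v}\Big\}.$$

### 4.1 WHY A LOW-RANK UPDATE CAN PRODUCE A FULL-RANK SHIFT

Rotate so that $A=\operatorname{diag}(s_1,\dots,s_d)$. We seek a Gram matrix $B_{ij}=\langle u_i,u_j\rangle$ with $u_j\in\mathbb R^r$ and $\|u_j\|^2=s_j$. Its diagonal supplies the required shift, so the task is to leave the off-diagonal law unchanged.

Choose the vectors one at a time. Given $u_1,\dots,u_{j-1}$, the vector $u_j$ moves the first $j-1$ entries of row and column $j$. These entries have not yet been examined, so they are still independent Gaussians. We choose $u_j$ from them so that the move preserves their law. Such a move can have squared length of order $r$. The move required has squared length of order $s_j\sum_{i<j}s_i/r$. Comparing the two gives $r\asymp\beta(A)$.

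For a symmetric rank-one update, only a sign can be chosen at each stage, and the parity obstruction applies. We use $B_{ij}=u_iv_j$ instead. The constraint $u_jv_j=s_j$ is a hyperbola, and five steps on a hyperbola can sum to zero. This odd cycle removes the obstruction.

### 4.2 THE LEADING CONSTANT

For $A\ne0$, define the singular-value profile $f_A(t):=\sqrt d\,s_{\lceil dt\rceil}(A)/\|A\|_F$, a unit vector in $L^2(0,1)$. Put
$$K(f):=\sup_{0<\rho\le1}\frac1{\sqrt\rho}\int_0^\rho f(t)\,dt .$$

**Theorem 5** (Convergent profiles). *Suppose that $f_{A_d}\to f$ in $L^2(0,1)$, and that $\theta_d:=\|A_d\|_F$ satisfies $\theta_d\to\infty$ and $\theta_d/d\to0$. Then*
$$\frac{\sqrt2}{\pi}K(f)\le\liminf_d\frac{r_*(A_d)}{\theta_d}\le\limsup_d\frac{r_*(A_d)}{\theta_d}\le\frac12K(f).$$
*If $\operatorname{rg}(B_d)\le c\,\theta_d$ almost surely for a fixed $c<\sqrt2K(f)/\pi$, then the total variation distance between $G+B_d$ and $G+A_d$ tends to one, uniformly over such updates.*

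The ratio of the two constants is $\pi/\sqrt8<1.12$.

## 5 RANK LAW FOR GAUSSIAN FEATURES

**Assumption 1.** All vectors $x_i,z_i$ are independent $\mathcal N(0,I_d)$. The deleted indices are fixed in advance, $\lambda>0$ is fixed, and $d^2/n\to\gamma\in(0,\infty)$.

Let $\nu_\gamma$ be the mean-one Marchenko–Pastur law with ratio $\gamma$. Set
$$m:=\int\frac{\nu_\gamma(ds)}{\lambda+s},\qquad m_2:=\int\frac{\nu_\gamma(ds)}{(\lambda+s)^2},\qquad\chi:=1-\frac{m^2}{m_2}\in(0,1).$$
Here $\chi$ is the relative squared error that Anonymous (2026) finds at every positive sublinear rank. For one deleted observation $i_0$, with residual $e:=\langle W_D,X_{i_0}\rangle-y_{i_0}$, define
$$\theta:=\gamma\sqrt{\chi m_2}\;\frac{|e|}{\eta}.$$

**Theorem 6** (Exact forgetting of one observation). *Under Assumption 1, let $\eta=\eta_d$ be any positive sequence, and fix $\varepsilon>0$. The following hold with probability tending to one over the sample.*

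*(a) We have $r_{\rm ex}\le\min\{d,(1+\varepsilon)\theta+2\}$, and $r_{\rm ex}\le1$ if $\theta\le1/3$.*

*(b) For every noise law with $\mathbb E\|Z\|_F^2\le\eta^2$, every exact update for $\Delta$ and $Z$ has expected rank at least $\min\{d,\theta\}/14$.*

*(c) If $\theta\to\infty$ and $\theta/d\to0$ in probability, then (1) holds. With the Gaussian noise $(\eta/d)G$, every update of rank at most $0.419\,\theta$ is then at total variation distance at least $1-\varepsilon$ from retraining.*

Suppose that $e=O_{\mathbb P}(1)$ and $r_d\to\infty$. Taking $\eta=r_d^{-1/2}$ gives exact forgetting at rank $r_d$, with additional risk tending to zero. By (b), no choice of additive noise improves the order of the trade-off.

As an example, let $\gamma=1$, $\lambda=1/2$ and $|e|=1$, so that $\chi=1/4$ and $m_2=4/3$. Without noise, every positive sublinear rank misses a quarter of the squared correction. With additional risk $\eta^2=0.01$, we have $\theta<5.8$. Rank seven then gives exact forgetting, with probability tending to one over the sample.

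### 5.1 SEVERAL OBSERVATIONS

**Corollary 7** (Group deletion). *Under Assumption 1, suppose that the observations are i.i.d. with $\mathbb Ey_i^4\le1$. For a deleted set $F$ and all large $d$,*
$$\mathbb E\,r_{\rm ex}\le2+C\sqrt{|F|}/\eta ,$$
*where the expectation is over the sample and $C$ depends only on $\gamma$ and $\lambda$.*

The deletion gradient is a sum of $|F|$ rank-one matrices, so an exact update can have much smaller rank than the gradient itself. Any $o(n)$ observations can be forgotten exactly at sublinear rank and vanishing additional risk.

## 6 COMPUTATION AND INTERPRETATION

The construction takes $\Delta$ and the realized noise as inputs. After an SVD and a change of basis, the update in (3) costs $O(d^2r+dr^3)$ real arithmetic operations. The saving is in the size of the update, since $\Delta$ must still be computed. The updated model has the law of a fresh release, so the procedure can be repeated along any sequence of deletions fixed in advance.

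These results are consistent with the approximation bound of Anonymous (2026). Every exact update has mean $\Delta$, while each realization of sublinear rank is a poor approximation of $\Delta$. The update in (3) is still small in absolute terms. It has the same nuclear norm as $\Delta$, so its Frobenius norm is $O_{\mathbb P}(|e|/\sqrt d)$ for one deletion.

Exactness concerns the law of the updated weights. It gives no guarantee against an observer who also holds the earlier weights or the update.

## 7 CONCLUSION

The rank needed to shift a Gaussian matrix exactly is $h(A)$, up to universal constants and rounding. In bilinear ridge regression, this replaces a rank proportional to the dimension by a rank inversely proportional to the noise level. Two questions remain open. We do not know whether $r_{\rm ex}/\theta$ has a limit within the interval in (1). Our lower bounds also concern additive noise, and other forms of randomized training may behave differently.

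## A STEPS THAT PRESERVE A GAUSSIAN LAW

Call $\Gamma\subset\mathbb R^b$ *admissible* if there is a random pair $(w,\delta)$ such that $\delta\in\Gamma$ almost surely and both $w$ and $w+\delta$ have law $\mathcal N(0,I_b)$.

**Lemma A.1** (Scaling). *If $\Gamma$ is admissible and $y\sim\mathcal N(0,\Sigma)$ with $\Sigma\succeq c^2I$, then there is a random step in $c\Gamma$ that preserves the law of $y$.*

*Proof.* Write $y=cw+y_0$, with $y_0\sim\mathcal N(0,\Sigma-c^2I)$ independent of $(w,\delta)$, and take the step $c\delta$. When $y$ is given, first sample $w$ from its conditional law. □

**Lemma A.2** (Chewi et al., 2022). *For $b\ge2$, the sphere of radius $\ell:=2\sqrt{b-1}$ in $\mathbb R^b$ is admissible.*

*Proof.* The radius $\rho=\|w\|$ has density $p(\rho)\propto\rho^{b-1}e^{-\rho^2/2}$. For $0\le x<\ell/2$,
$$\frac{p(\ell/2+x)}{p(\ell/2-x)}=\Big(\frac{1+2x/\ell}{1-2x/\ell}\Big)^{b-1}e^{-\ell x}\ge e^{4(b-1)x/\ell-\ell x}=1 .$$
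If $\rho<\ell/2$, move to $-(\ell-\rho)w/\rho$. If $\ell/2\le\rho<\ell$, make the same move with probability $p(\ell-\rho)/p(\rho)\le1$. In all remaining cases, move to a uniform point of $\{w':\|w'\|=\rho,\ \|w'-w\|=\ell\}$. This set is nonempty because $\rho\ge\ell/2$ and $b\ge2$.

Every step has length $\ell$. The radii $\rho$ and $\ell-\rho$ exchange equal masses, so the radial law is preserved. The rule commutes with rotations, so the Gaussian law is preserved. □

**Lemma A.3** (Steps on a hyperbola). *The set*
$$\Gamma_0:=\{(\pm1,0),\ (\pm3/2,\pm\sqrt5/2)\},$$
*which consists of six points of the hyperbola $s^2-t^2=1$, is admissible.*

*Proof.* Put $\varphi(s):=e^{-s^2/2}$. An *edge* is an unordered pair of points whose difference lies in $\Gamma_0$. It suffices to find a nonnegative measure on edges whose two endpoints together have density $\varphi(s)\varphi(t)$. Normalizing this measure and orienting an edge at random then gives $(w,w+\delta)$.

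*Horizontal edges.* Following Liu et al. (2022), give the horizontal unit edge with midpoint $(x,t)$ the density $\psi(x)\varphi(t)$, where
$$\psi(x):=\sum_{j\ge0}(-1)^j\varphi(|x|+\tfrac12+j)\ge0 .$$
The sum $\psi(s-\frac12)+\psi(s+\frac12)$ equals $\varphi(s)$ for $|s|\ge\frac12$. For $|s|<\frac12$ it equals $\varphi(s)-\zeta(s)$, where Poisson summation gives
$$\zeta(s):=\sum_{j\in\mathbb Z}(-1)^j\varphi(s+j)=2\sqrt{2\pi}\sum_{k\ge1\text{ odd}}e^{-\pi^2k^2/2}\cos(k\pi s).$$
For odd $k$ and $|s|<\frac12$, we have $|\cos(k\pi s)|\le k\cos(\pi s)$. The first term therefore dominates, and $0\le\zeta(s)<0.04$. It remains to cover the density $\zeta(s)\varphi(t)$ on this strip.

*Pentagons.* Put $c:=\sqrt5/2$. For $(s,t)$ in the strip, let $t':=t-c\operatorname{sgn}(t)$. Make the following changes, each with density $\frac12\zeta(s)\varphi(t)$:

- Add the two edges joining $(s,t)$ to $(s\pm\frac32,t')$.
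- Subtract the two horizontal edges with midpoints $(s\pm1,t')$.
- Add the horizontal edge with midpoint $(s,t')$.

The contributions at the four points $(s\pm\frac12,t')$ and $(s\pm\frac32,t')$ cancel. The point $(s,t)$ receives exactly the missing density.

*Nonnegativity.* Subtractions occur only at midpoints $(x,t')$ with $\frac12<|x|<\frac32$, and each such $x$ comes from one value of $s$. The image of $\varphi(t)\,dt$ under $t\mapsto t'$ has density
$$\varphi(t'+c)\mathbf 1_{t'>-c}+\varphi(t'-c)\mathbf 1_{t'<c}\le2e^{c^2/2}\varphi(t').$$
The subtracted density is thus at most $0.04\,e^{5/8}\varphi(t')<0.08\,\varphi(t')$. On the other hand, with $y:=|x|+\frac12\in(1,2)$,
$$\psi(x)\ge\varphi(y)-\varphi(y+1)\ge e^{-2}(1-e^{-3/2})>0.1 .$$
The resulting measure on edges is nonnegative. □

## B CONSTRUCTION OF THE UPDATES

This appendix proves Proposition 3. By Proposition 1, we may assume $A=\operatorname{diag}(s_1,\dots,s_d)$. If $\beta(A)=0$, then $\operatorname{rg}(A)\le1$ and all claims hold. We therefore assume $\beta(A)>0$.

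### B.1 One stage

**Lemma B.1.** *Let $r\ge b\ge2$ and $a\ge0$. Let $L:\mathbb R^r\to\mathbb R^p$ be linear, and let $g\sim\mathcal N(0,I_p)$. If*
$$a\|L\|_F^2\le4(1-1/b)(r-b+1)^2,$$
*then there is a random $u\in\mathbb R^r$ with $\|u\|^2=a$ and $g+Lu\sim\mathcal N(0,I_p)$.*

*Proof.* If $L$ has a nontrivial kernel, choose $u$ in it. Otherwise, write an SVD $L=\sum_{k=1}^r\ell_kp_kq_k^\top$ with $0<\ell_1\le\dots\le\ell_r$. The variables $y_k:=\langle g,p_k\rangle/\ell_k$ are independent, with variances $\ell_k^{-2}$. Adding $Lu$ changes $y_k$ by $\langle u,q_k\rangle$. It does not change the independent component of $g$ orthogonal to the range of $L$.

Form $\lfloor r/b\rfloor$ consecutive blocks of $b$ coordinates. Block $i$ has covariance at least $\ell_{ib}^{-2}I_b$. By Lemmas A.1 and A.2, it admits a law-preserving step of any prescribed squared length $a_i\le4(b-1)\ell_{ib}^{-2}$. Monotonicity and Cauchy–Schwarz give
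$$\sum_{i=1}^{\lfloor r/b\rfloor}\ell_{ib}^{-2}\ge\frac1b\sum_{k=b}^r\ell_k^{-2}\ge\frac{(r-b+1)^2}{b\,\|L\|_F^2}.$$
The hypothesis therefore allows us to choose the $a_i$ with sum $a$. Take these steps independently in the blocks, and leave the remaining coordinates fixed. The combined step defines $u$. □

### B.2 General rank

Let $r$ be the right-hand side of (3). Then $r\ge b$ and
$$2\beta(A)^2\le4(1-1/b)(r-b+1)^2 .$$
Define
$$g_j:=\big((G_{ij}+G_{ji})/\sqrt2\big)_{i<j}\in\mathbb R^{j-1}.$$
These vectors are standard Gaussian. They are independent of one another, of the diagonal of $G$, and of $G-G^\top$.

Choose a fixed $u_1\in\mathbb R^r$ with $\|u_1\|^2=s_1$. Given $u_1,\dots,u_{j-1}$, let $L_j$ have rows $\sqrt2\,u_i^\top$ for $i<j$. Then
$$s_j\|L_j\|_F^2=2s_j\sum_{i<j}s_i\le2\beta(A)^2 .$$
Apply Lemma B.1 to $L_j$, $g_j$ and $a=s_j$, using fresh auxiliary randomness. This defines $u_j$.

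Let $\mathcal F_j$ be generated by the diagonal of $G$, by $G-G^\top$, and by $(g_i,u_i)_{i\le j}$. The vector $g_j$ is independent of $\mathcal F_{j-1}$, while $L_j$ is $\mathcal F_{j-1}$-measurable. Hence $g_j':=g_j+L_ju_j$ is standard Gaussian conditionally on $\mathcal F_{j-1}$. It is also $\mathcal F_j$-measurable. It follows that the $g_j'$ are independent standard Gaussian vectors, jointly independent of the diagonal and of $G-G^\top$.

Set $B_{ij}:=\langle u_i,u_j\rangle$, so that $\operatorname{rg}(B)\le r$. The matrix $G+B$ has diagonal $(G_{jj}+s_j)_j$, the same antisymmetric part as $G$, and symmetric off-diagonal coordinates $(g_j')_j$. It therefore has the law of $G+A$, which proves (3). Since $B\succeq0$ and $\operatorname{tr}B=\operatorname{tr}A$, the two matrices also have the same nuclear norm.

### B.3 Rank one

Assume $\beta(A)^2\le1/7$. We construct scalars $u_j,v_j$ satisfying
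$$u_jv_j=s_j,\qquad \kappa_j:=\|u_{\le j}\|\,\|v_{\le j}\|\le\tfrac72\sum_{i\le j}s_i .$$
Start with $u_1=v_1=\sqrt{s_1}>0$.

At stage $j$, let $p$ be the component of $(G_{ij})_{i<j}$ along $u_{<j}/\|u_{<j}\|$. Let $q$ be the component of $(G_{ji})_{i<j}$ along $v_{<j}/\|v_{<j}\|$. Conditionally on the earlier stages and the diagonal, $(p,q)$ is standard Gaussian. Put
$$c:=s_j\kappa_{j-1}\le\tfrac72\beta(A)^2\le\tfrac12 .$$
In the coordinates $((p+q)/\sqrt2,(p-q)/\sqrt2)$, Lemmas A.1 and A.3 give a law-preserving step in $\sqrt{2c}\,\Gamma_0$. In the original coordinates, this step satisfies
$$\delta_p\delta_q=c,\qquad\delta_p^2+\delta_q^2\le7c .$$
Set $v_j:=\delta_p/\|u_{<j}\|$ and $u_j:=\delta_q/\|v_{<j}\|$. Then $u_jv_j=s_j$, and
$$\kappa_j^2=\kappa_{j-1}^2+\delta_p^2+\delta_q^2+s_j^2\le(\kappa_{j-1}+\tfrac72s_j)^2 .$$
This completes the induction.

Adding $B:=uv^\top$ changes $(G_{ij})_{i<j}$ by $v_ju_{<j}$ and $(G_{ji})_{i<j}$ by $u_jv_{<j}$. It thus moves $(p,q)$ by the chosen step and fixes the orthogonal components. The two updated vectors are jointly standard Gaussian, conditionally on the earlier stages and the diagonal. As in Section B.2, $G+B$ has the law of $G+A$. □

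## C THE LOWER BOUND AND THE CHARACTERIZATION

### C.1 Proof of Proposition 4

Work in the singular bases of $A$, and put $s:=s_k(A)$, which we may assume is positive. For a matrix $X$, let $S(X)$ be the symmetric part of its leading $k\times k$ corner. Let $N(X,x)$ count the eigenvalues of $S(X)$ exceeding $x$.

The quadratic forms of $S(X+B)$ and $S(X)$ agree on the kernel of the corner of $B$. This kernel has codimension at most $\operatorname{rg}(B)$. The min–max principle gives
$$|N(X+B,x)-N(X,x)|\le\operatorname{rg}(B). \tag{4}$$
Since $S(A)\succeq sI_k$, we also have $N(Z+A,x)\ge N(Z,x-s)$. Let $\xi$ be a uniformly chosen eigenvalue of $S(Z)$, so that $\mathbb E\xi^2\le v$. For every $x$, exactness and (4) imply
$$k\,\mathbb P(x-s<\xi\le x)\le\mathbb EN(Z+A,x)-\mathbb EN(Z,x)\le\mathbb E\operatorname{rg}(B).$$

Add to $\xi$ an independent uniform variable on $[0,s]$. The sum has density at most $\mu:=\mathbb E\operatorname{rg}(B)/(ks)$ and variance at most $v+s^2/12$. A density bounded by $\mu$ has variance at least $1/(12\mu^2)$, the minimum being attained by a uniform law. Consequently,
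$$\mathbb E\operatorname{rg}(B)\ge\frac{ks}{\sqrt{12v+s^2}}\ge\frac k{\sqrt{13}}\min\Big\{1,\frac s{\sqrt v}\Big\}.\qquad\square$$

### C.2 Proof of Theorem 2

For $Z=G$, Proposition 4 applies with $v=k$. Maximizing over $k$ gives $\mathbb E\operatorname{rg}(B)\ge h(A)/\sqrt{13}\ge h(A)/4$.

For the upper bound, write $h:=h(A)$. Every $k>h$ satisfies $s_k(A)\le h/\sqrt k$. Remove the leading $\lfloor h\rfloor$ singular components of $A$, and call the remainder $A'$. Then $s_j(A')\le h/\sqrt j$ for all $j$. Since $\sum_{i<j}i^{-1/2}\le2\sqrt j$, we obtain $\beta(A')^2\le2h^2$. Propositions 1 and 3 give
$$r_*(A)\le h+\sqrt2\,h+2\le\tfrac52h+2 .$$
If $0<h\le1/4$, then $A'=A\ne0$ and $\beta(A)^2\le1/8$, so $r_*(A)=1$. The Frobenius bound follows from $\beta(A)\le\|A\|_F$. □

## D THE LEADING CONSTANTS

We prove Theorem 5. Take $A=A_d$ diagonal, and write $\theta=\theta_d$ and $K=K(f)>0$. The limit profile $f$ is nonnegative and nonincreasing.

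### D.1 Upper bound

The idea is to decompose $f$ into rearrangements of the profile $t^{-1/2}$, on which (3) is most efficient.

Fix $\varepsilon>0$ and $b\ge2$. Let $\bar f\in\mathbb R^J$ list the averages of $f$ over $J$ equal intervals. For large $J$, the corresponding step function is within $\varepsilon$ of $f$ in $L^2$. Define
$$w_\ell:=\frac{(1+\varepsilon)K}{2}\sqrt{J/\ell},\qquad\omega_\ell:=\frac1{2\sqrt\ell}\sum_{i\le\ell}i^{-1/2}.$$
Then $\frac12\le\omega_\ell\le1$, $\omega_\ell\to1$, and
$$\frac1J\sum_{i\le\ell}w_i=(1+\varepsilon)\,\omega_\ell K\sqrt{\ell/J}. \tag{5}$$

We claim that, for large $J$, the right-hand side is at least $\int_0^{\ell/J}f$ for all $\ell\le J$. Choose $\ell_0$ such that $(1+\varepsilon)\omega_\ell\ge1$ for $\ell\ge\ell_0$. For these $\ell$, the claim follows from the definition of $K$. For $\ell<\ell_0$, it follows from $\omega_\ell\ge\frac12$ and
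$$\rho^{-1/2}\int_0^\rho f\le\|f\mathbf 1_{(0,\rho)}\|_2\longrightarrow0\qquad(\rho\to0).$$

Fix such a $J$. The claim says that $\bar f$ is weakly majorized by $w$. A nonnegative vector with this property is a convex combination of vectors obtained from $w$ by permuting coordinates and setting some of them to zero (Marshall et al., 2011, Section 2.C). Write this combination as $\bar f=\sum_{\nu=1}^{N}\alpha_\nu w^{(\nu)}$. The number $N$ does not depend on $d$.

For $x\in\mathbb R^J$, let $\Lambda(x)$ be the $d\times d$ diagonal matrix that repeats each value $\theta x_\ell/\sqrt d$ exactly $\lfloor d/J\rfloor$ times, padded with zeros. Convergence of the profiles gives
$$\|A-\Lambda(\bar f)\|_F\le(\varepsilon+o(1))\theta .$$
Since $\beta$ is monotone in the singular values, (5) gives
$$\beta(\Lambda(w^{(\nu)}))^2\le\theta^2\max_\ell\frac{w_\ell}J\sum_{i\le\ell}w_i\le\tfrac12(1+\varepsilon)^2K^2\theta^2 .$$
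Apply (3) to each matrix $\alpha_\nu\Lambda(w^{(\nu)})$, and apply the Frobenius bound to $A-\Lambda(\bar f)$. By subadditivity,
$$r_*(A)\le\frac{(1+\varepsilon)K\theta}{2\sqrt{1-1/b}}+Nb+(\varepsilon+o(1))\theta+2 .$$
Divide by $\theta$ and let $d\to\infty$. Then let $b\to\infty$ and $\varepsilon\to0$.

### D.2 Lower bound and total variation

Fix $\rho\in(0,1]$ and put $k:=\lceil\rho d\rceil$. Let $\phi$ be smooth and nondecreasing, equal to zero on $(-\infty,-\varepsilon]$ and to one on $[\varepsilon,\infty)$. In the notation of Section C.1, define
$$\Psi(X):=\operatorname{tr}\phi\big(\sqrt{2/k}\,S(X)\big)=\int\phi'(x)\,N\big(X,x\sqrt{k/2}\big)\,dx .$$
By (4), $|\Psi(X+B)-\Psi(X)|\le\operatorname{rg}(B)$. Moreover, $\|\nabla\Psi\|_F\le\sqrt2\|\phi'\|_\infty$. The Gaussian Poincaré inequality shows that $\Psi(G)$ and $\Psi(G+A)$ have variances bounded independently of $d$.

Put $H:=\sqrt{2/k}\,S(G)$ and $V:=\sqrt{2/k}\,S(A)$. The matrix $H$ belongs to the Gaussian orthogonal ensemble. Its mean spectral law converges to the semicircle law $\mu_{\rm sc}$ on $[-2,2]$, whose density at zero is $1/\pi$. Orthogonal invariance gives
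$$\mathbb E\phi'(H)=\Big(\int\phi'\,d\mu_{\rm sc}+o(1)\Big)I_k .$$
By the divided-difference formula, the second derivative of $t\mapsto\operatorname{tr}\phi(H+tV)$ is bounded by $\|\phi''\|_\infty\|V\|_F^2$. This is $O(\theta^2/d)=o(\theta)$. Since $\operatorname{tr}V=\theta\big(\sqrt{2/\rho}\int_0^\rho f+o(1)\big)$, Taylor's formula gives
$$\frac{\mathbb E\Psi(G+A)-\mathbb E\Psi(G)}{\theta}\longrightarrow c_1:=\sqrt{\frac2\rho}\,\int_0^\rho f\,dt\int\phi'\,d\mu_{\rm sc}.$$

Given $c<\sqrt2K/\pi$, choose $\rho$ and then $\varepsilon$ so that $c_1>c$. Consider the set
$$\big\{X:\Psi(X)>\mathbb E\Psi(G)+\tfrac12(c+c_1)\theta\big\}.$$
By Chebyshev's inequality, it contains $G+A$ with probability tending to one. If $\operatorname{rg}(B)\le c\theta$, then $\Psi(G+B)\le\Psi(G)+c\theta$. The set therefore contains $G+B$ with probability tending to zero, uniformly in $B$. This proves the total variation claim, and hence the lower bound. □

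## E THE PAIRED-FEATURE MODEL

### E.1 The singular-value profile

Define $q_\rho\in[0,4]$ by $\nu_1([q_\rho,4])=\rho$, and put $\tau(\rho):=\int_\rho^1q_t\,dt$. We use the following results of Anonymous (2026, equations (8) and (11), and Theorem 2). Under Assumption 1, a single deletion satisfies
$$\Delta=\frac{e\,\|x_{i_0}\|\,\|z_{i_0}\|}{n}\,M,$$
where $M$ depends only on the features. With $\mathcal E_r:=\sum_{j>r}s_j(M)^2/\|M\|_F^2$,
$$\|M\|_F^2\xrightarrow{\mathbb P}m_2,\qquad\sup_{1\le r\le d}|\mathcal E_r-\chi\tau(r/d)|\xrightarrow{\mathbb P}0. \tag{6}$$

Put $A:=d\Delta/\eta$. Let $A'$ and $M'$ be obtained from $A$ and $M$ by removing the leading singular component. Since $\|x_{i_0}\|\|z_{i_0}\|/d\to1$ in probability, (6) gives
$$\|A'\|_F=(1+o_{\mathbb P}(1))\theta,\qquad s_1(A)=O_{\mathbb P}(1)\,\theta,\qquad s_2(A)=o_{\mathbb P}(1)\,\theta. \tag{7}$$
The last estimate uses $\mathcal E_1-\mathcal E_2\to0$.

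Let $f_d:=f_{M'}$, which is also the profile of $A'$ when $e\ne0$. For $0\le j<d$,
$$\int_{j/d}^1f_d^2=\mathcal E_{j+1}/\mathcal E_1 .$$
Every subsequence has a further subsequence along which (6) holds almost surely. Along it, the convex functions $\rho\mapsto\int_\rho^1f_d^2$ converge to the differentiable function $\tau$. Their one-sided derivatives therefore converge on $(0,1)$, so $f_d(t)\to f(t):=\sqrt{q_t}$. All these profiles have unit norm, so they also converge in $L^2$. Thus $f_d\to f$ in probability, both pointwise and in $L^2$.

The parametrization $q_\rho=4\cos^2\omega$, $\rho=(2\omega-\sin2\omega)/\pi$ gives $\int_0^\rho f=\frac8{3\pi}\sin^3\omega$. Hence
$$K(f)=\max_{0<\omega\le\pi/2}\frac{8\sin^3\omega}{3\sqrt{\pi(2\omega-\sin2\omega)}}=0.9329\ldots \tag{8}$$
To locate the maximum, note that the derivative has the sign of $2\omega-\sin2\omega-\frac23\sin^3\omega/\cos\omega$. This expression increases from zero on $(0,\pi/3)$ and then decreases to $-\infty$. Its only positive zero is $\omega\approx1.273$.

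### E.2 Proof of Theorem 6

(a) For $j\ge2$, we have $s_j\sum_{i<j}s_i\le s_1s_2+\sum_{i\ge2}s_i^2$. By (7), $\beta(A)\le(1+o_{\mathbb P}(1))\theta$. Both claims follow from Proposition 3, since $1/9<1/7$ and $r_*\le d$.

(b) Take $k:=\lfloor d/2\rfloor$. The number $f(1/2)$ is the median of the density $\pi^{-1}\sqrt{4-s^2}$ on $[0,2]$. This density is at most $2/\pi$, so $f(1/2)\ge\pi/4$. Therefore
$$s_k(\Delta)\ge(\pi/4-o_{\mathbb P}(1))\,\theta\eta\,d^{-3/2}.$$
Proposition 4 applies to every noise law in the statement with $v=\eta^2/k$. It gives
$$\mathbb E\operatorname{rg}(B)\ge\frac1{\sqrt{13}}\min\Big\{k,\Big(\frac\pi{4\sqrt8}-o_{\mathbb P}(1)\Big)\theta\Big\}.$$
The error term depends only on the sample, and $\pi/(4\sqrt{104})>1/14$.

(c) Apply Theorem 5 to $A'$ along almost surely convergent subsequences. By (8),
$$\sqrt2K(f)/\pi>0.4199,\qquad K(f)/2<0.4666 .$$
Subtracting the fixed rank-one matrix $A-A'$ from both models preserves their total variation distance and changes the rank of an update by at most one. Since $\theta\to\infty$, the conclusions pass from $A'$ to $A$. □

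### E.3 Proof of Corollary 7

For $i\in F$, put $\Xi_i:=(\langle W_R,X_i\rangle-y_i)X_i$. We have $\nabla L_D(W_R)=n^{-1}\sum_{i\in F}\Xi_i$, so strong convexity gives
$$\|\Delta\|_F\le\frac1{n\lambda}\Big\|\sum_{i\in F}\Xi_i\Big\|_F .$$
Condition on the retained observations. The $\Xi_i$ are then i.i.d. The entries of $X_i$ are orthonormal in $L^2$, so Bessel's inequality gives $\|\mathbb E\Xi_i\|_F\le\|W_R\|_F+1$. The Gaussian identities $\mathbb E[\|x\|^2xx^\top]=(d+2)I$ and $\mathbb E\|x\|^4=d(d+2)$, together with Cauchy–Schwarz, give
$$\mathbb E\|\Xi_i\|_F^2\le2(d+2)^2(\|W_R\|_F^2+1).$$
Finally, $L_R(W_R)\le L_R(0)$ implies $\mathbb E\|W_R\|_F^2\le1/\lambda$. Using $|F|\le n$, we obtain
$$\mathbb E\|\Delta\|_F^2\le\frac{2(1+1/\lambda)\,|F|\,\big((d+2)^2+n\big)}{n^2\lambda^2}\le\frac{C^2|F|}{d^2}$$
for all large $d$. The bound $r_{\rm ex}\le2+d\|\Delta\|_F/\eta$ of Theorem 2 and Jensen's inequality complete the proof. □
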